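# Pooled Linesearches for Tseng's Splitting Algorithm beyond Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kankam, Cholamjiak, and Cholamjiak accept two steps of Tseng's method at once, by adding the two linesearch inequalities. We ask what such pooling can achieve when the gradient is not Lipschitz continuous. For $\nu$-Hölder gradients with $0<\nu<1$ and summable inertia, the best objective error of their algorithm after $N$ accepted steps has worst-case order exactly $N^{-\nu}$. The lower bound holds for the accepted iterates however many steps are pooled. We then add one term, the squared displacement of the block, to the pooled test and refine each block over a fixed time interval. For every solvable inclusion $0\in Ak+Bk$ in a Hilbert space, with $A,B$ maximal monotone and $B$ defined everywhere, the resulting algorithm is Fejér monotone and either reaches a solution or converges weakly to one. No continuity is needed. If $B$ is $\nu$-Hölder on bounded sets with $0<\nu\le1$, an averaged output has gap $o(N^{-(1+\nu)/2})$, where $N$ includes rejected steps. Up to a constant factor and an additive logarithm, its worst-case complexity at small accuracies is that of tuned mirror-prox. The algorithm uses no Hölder constant, exponent, target accuracy, or distance bound.

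## 1. Introduction and Preliminaries

Let $H$ be a real Hilbert space. Many models in image recovery have the form

$$\min\{F(k)=f(k)+g(k):k\in H\},\tag{1}$$

where $f:H\to\mathbb R$ is convex and continuous, and $g$ is proper, convex, and lower semicontinuous. With $A=\partial g$ and $B=\partial f$, this is a case of the inclusion

$$0\in Mk,\qquad M=A+B,\tag{2}$$

where $A,B:H\rightrightarrows H$ are maximal monotone and $\operatorname{dom}B=H$. We use $A$ through its resolvent $J_{\alpha A}=(I+\alpha A)^{-1}$, and $B$ through an arbitrary selection $b(x)\in Bx$.

A *block* of length $m$ with step size $\alpha>0$, started at $x_0=k$, consists of $m$ steps of Tseng's method [2]:

$$p_j=J_{\alpha A}(x_j-\alpha b(x_j)),\qquad w_j=\alpha(b(x_j)-b(p_j)),\qquad x_{j+1}=p_j+w_j,\tag{3}$$

for $0\le j<m$. Given $\delta\in(0,1)$, we write

$$d_j=x_j-p_j,\qquad e_l=\sum_{j<l}\left(\|w_j\|^2-\delta^2\|d_j\|^2\right),\qquad \bar p=\frac1m\sum_{j<m}p_j.\tag{4}$$

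Tseng's linesearch requires $e_1\le0$. The algorithm NMFBS of Kankam, Cholamjiak, and Cholamjiak [1] requires only $e_2\le0$, so one step may violate Tseng's inequality if the other compensates. NMFBS is the case $m_n=2$ of the following scheme.

**Algorithm 1.** Pooled linesearch.

*Initialization:* take $\sigma>0$, $\theta,\delta\in(0,1)$, numbers $\theta_n\ge0$, integers $m_n\ge1$, and $k^0=k^1\in H$.

*Step 1.* Compute $x^n=k^n+\theta_n(k^n-k^{n-1})$.

*Step 2.* Let $\alpha_n$ be the first of $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which the block of length $m_n$ started at $x^n$ satisfies

$$e_{m_n}\le0.\tag{5}$$

*Step 3.* Let $k^{n+1}$ be the last point $x_{m_n}$ of this block, increase $n$, and repeat.

Weak convergence of NMFBS is proved in [1] for summable $(\theta_n)$ and step sizes bounded away from zero. The latter hypothesis can fail when the gradient is not Lipschitz continuous. We therefore ask: *does pooling let Tseng's method take longer steps on such problems?*

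To measure rates, we use the Hölder condition with exponent $\nu\in[0,1]$,

$$\|\beta-\beta'\|\le L\|x-x'\|^\nu\qquad(\beta\in Bx,\ \beta'\in Bx'),\tag{6}$$

where $0^0=1$, and the gap function

$$\Gamma(p,z)=\sup_{\zeta\in Mz}\langle\zeta,p-z\rangle\qquad(z\in\operatorname{dom}M).\tag{7}$$

For (1) in finite dimension, Oikonomidis et al. [3] obtained convergent iterates and the rate $O(N^{-\nu})$ without prescribing an accuracy. Residual estimates for extragradient-type methods under Hölder conditions are given in [4–6].

For monotone variational inequalities, Nemirovski's mirror-prox method [7] has the gap rate $O(N^{-(1+\nu)/2})$ when it is tuned to $L$, $\nu$, and the diameter of the domain. Universal versions, following Nesterov [8], do without $L$ and $\nu$, but take as input either the accuracy [9] or the diameter [10]. Ene and Nguyen [11] allow unbounded domains, with a step size scale chosen by the user. For minimization, Carmon and Hinder [12] adapt to the unknown distance to a solution at the cost of a double logarithmic factor. Defazio and Mishchenko [13] avoid logarithmic factors asymptotically for Lipschitz objectives. For discontinuous monotone operators, classical results give convergence of averages [14] or use bundle methods in finite dimension [15].

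Our answer has two parts. First, test (5) cannot improve on $N^{-\nu}$ in the worst case, whatever the block lengths (Theorem 2). For NMFBS and $0<\nu<1$, this order is exact (Proposition 3). Second, a pooled test with one more term gives a Fejér monotone algorithm for every solvable problem (2) (Theorem 6). For $\nu>0$, it attains the mirror-prox complexity with no tuning and no logarithmic factor, and has a little-$o$ rate on each fixed problem (Theorem 8). We know of no earlier method with this combination of properties.

The use of the maximal displacement in a step size test is due to Carmon and Hinder [12]. The averaging estimate in Lemma 1 is standard [7, 16].

We use the following facts.

**(F1)** The operator $B$ is locally bounded, and $M$ is maximal monotone [17]. Hence $S=M^{-1}(0)$ is closed and convex, and $p\in S$ if and only if $\Gamma(p,z)\le0$ for all $z\in\operatorname{dom}M$.

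**(F2)** A sequence that is Fejér monotone with respect to $S\neq\emptyset$, and whose weak sequential cluster points lie in $S$, converges weakly to a point of $S$ [17, Theorem 5.5].

**(F3)** The set $D=\overline{\operatorname{dom}M}$ is convex, and $J_{\alpha M}k\to P_Dk$ as $\alpha\downarrow0$ for every $k\in H$. The operator $-M$ generates a strongly continuous semigroup $(T(t))_{t\ge0}$ of nonexpansive maps of $D$ [18]. By [19],

$$\|J_{\alpha M}^{\,j}z-T(j\alpha)z\|\le2\alpha\sqrt j\,\|\zeta\|\qquad(\zeta\in Mz).\tag{8}$$

## 2. Main Theorems

Throughout, $A$ and $B$ are as in (2), and $S\ne\emptyset$.

**Lemma 1.** *Consider a block started at $k$, and put $\lambda=m\alpha$. Then*

$$\|x_l-z\|^2\le\|k-z\|^2+e_l\qquad(z\in S,\ 0\le l\le m),\tag{9}$$

$$2\lambda\,\Gamma(\bar p,z)\le\|k-z\|^2-\|x_m-z\|^2+e_m\qquad(z\in\operatorname{dom}M).\tag{10}$$

*For problem (1), the left side of (10) can be replaced by $2\alpha\sum_{j<m}(F(p_j)-F(z))$, and hence by $2\lambda(F(\bar p)-F(z))$.*

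*Proof.* By (3),

$$x_j-x_{j+1}=d_j-w_j\in\alpha Mp_j.\tag{11}$$

Since $x_j=p_j+d_j$ and $x_{j+1}=p_j+w_j$, we have for every $z$

$$\|x_{j+1}-z\|^2=\|x_j-z\|^2+\|w_j\|^2-\|d_j\|^2-2\langle x_j-x_{j+1},p_j-z\rangle.\tag{12}$$

By (11), the inner product is at least $\alpha\langle\zeta,p_j-z\rangle$ for every $\zeta\in Mz$. For problem (1), it is also at least $\alpha(F(p_j)-F(z))$. Summing over $j$ and using $\delta<1$ gives the assertions. □

We first determine what test (5) can achieve.

**Theorem 2.** *Fix $\nu\in[0,1)$, $L,R,\sigma>0$, $\theta,\delta\in(0,1)$, and $\theta_n\ge0$ with $\limsup\theta_n<1$. There is $c>0$, depending only on $\nu,\theta,\delta$, and $(\theta_n)$, such that for every sufficiently large $N$ there is an instance of (1) on $\mathbb R^2$ with the following properties.*

*(a) The function $f$ is differentiable, $\nabla f$ satisfies (6) everywhere, and $k^0$ is within distance $R$ of the unique minimizer.*

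*(b) For every choice of block lengths in Algorithm 1 and every $n$ with $m_1+\dots+m_n\le N$, all points $x_j,p_j$ of the first $n$ accepted blocks have objective error at least $cLR^{1+\nu}N^{-\nu}$.*

*If $\nu>0$ and the block lengths are at most a fixed number $\bar m$, the same bound holds for the rejected blocks of these iterations when $N$ is large enough.*

*Proof.* Put

$$q=\frac{\sqrt{1-\delta^2}}{\delta},\qquad\Theta=\sup_{i\ge1}\sum_{n\ge i}\theta_{i+1}\cdots\theta_n,$$

where an empty product equals $1$. Then $\delta^2(1+q^2)=1$ and $1\le\Theta<\infty$. Let $a$ be the largest of the numbers $\sigma\theta^i$ for which

$$u:=\tfrac12(aL)^{1/(1-\nu)}\le\frac{R}{4(1+q)\Theta N}.$$

For large $N$ we have $a<\sigma$, and therefore

$$u\ge\frac{\theta^{1/(1-\nu)}R}{4(1+q)\Theta N}.\tag{13}$$

Set $G=u/a=\frac L2(2u)^\nu$. Let $\varphi$ be the Huber function with $\varphi(0)=0$ and $\varphi'(s)=\max\{-G,\min\{s/a,G\}\}$. Define

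$$f(s,t)=\varphi(s),\qquad g(s,t)=qG|t|,\qquad k^0=k^1=(u,R/2).$$

The unique minimizer is the origin, $\min F=0$, and $\|k^0\|\le R$. Moreover,

$$|\varphi'(s)-\varphi'(s')|\le a^{-1}\min\{|s-s'|,2u\}\le a^{-1}(2u)^{1-\nu}|s-s'|^\nu=L|s-s'|^\nu.$$

This proves (a).

*Every step size $\alpha>a$ is rejected at a point $(u,t)$.* Let $s_j$ and $\pi_j$ be the first coordinates of $x_j$ and $p_j$. If $s_j\ge u$, then $\pi_j=s_j-\alpha G$ and $s_{j+1}=s_j-\alpha\varphi'(\pi_j)$. There are three cases:

- If $\pi_j\le0$, then $s_{j+1}\ge s_j$.
- If $0<\pi_j<u$, then $s_{j+1}=\pi_j+(\alpha/a)(u-\pi_j)\ge u$.
- If $\pi_j\ge u$, then $s_{j+1}=\pi_j$.

Thus $s_j\ge u$ for all $j$. The first coordinate of $d_j$ is therefore $\alpha G$, and the second has modulus at most $\alpha qG$. Hence $\delta^2\|d_j\|^2\le\alpha^2G^2$. The second coordinate of $w_j$ vanishes. Applying (12) to the first coordinate with $z=0$, we obtain for every $m\geq1$

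$$e_m\ge\sum_{j<m}\left(\|w_j\|^2-\alpha^2G^2\right)=s_m^2-u^2+2\alpha\sum_{j<m}\varphi'(\pi_j)\pi_j>0.$$

The last inequality is strict because $\pi_0=u-\alpha G<0$.

*The step size $a$ is accepted at $(u,t)$ if $t\ge mqu$.* In this case $\pi_j=0$, $s_j=u$, $w_j=(u,0)$, and $d_j=(u,qu)$ throughout the block. So $e_m=0$, and the block ends at $(u,t-mqu)$.

Now define $\Delta_0=0$ and $\Delta_i=\theta_i\Delta_{i-1}+m_iqu$. If $m_1+\dots+m_n\le N$, then

$$\sum_{i\le n}\Delta_i\le\Theta quN\le R/4.$$

By induction, the two preceding observations show that the $n$th block starts at $(u,\,R/2-\sum_{i\le n}\Delta_i+m_nqu)$, that $\alpha_n=a$, and that $k^{n+1}=(u,\,R/2-\sum_{i\le n}\Delta_i)$. All points of the accepted blocks thus have second coordinate at least $R/4$.

If $\nu>0$, then $G\to0$ as $N\to\infty$. A rejected block of length at most $\bar m$ moves the second coordinate by at most $\bar m\sigma qG$, which is at most $R/8$ for large $N$.

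At all the points considered, $F\ge qGR/8=qLR(2u)^\nu/16$. Inequality (13) completes the proof. □

**Proposition 3.** *Consider (1), with $\nabla f$ satisfying (6) on $H$ for some $0<\nu<1$. Suppose that $\sum\theta_n<\infty$ and $R=\operatorname{dist}(k^0,S)>0$. By the time its accepted blocks contain $N$ steps, Algorithm 1 has computed, in an accepted or rejected block, a point $p_j$ with*

$$F(p_j)-\min F\le C\left(\frac{LR^{1+\nu}}{N^\nu}+\frac{R^2}{\sigma N}\right),$$

*where $C$ depends only on $\delta$, $\theta$, and $\sum\theta_n$.*

*Proof.* Let $k_*=P_Sk^0$ and $K=\exp(2\sum\theta_n)$. By (9),

$$\|k^{n+1}-k_*\|\le\|x^n-k_*\|\le(1+2\theta_n)\max_{i\le n}\|k^i-k_*\|.$$

So all these distances are at most $KR$, and $\|x^n-k_*\|^2\le\|k^n-k_*\|^2+4\theta_nK^2R^2$. Summing Lemma 1 over the accepted blocks gives

$$2\sum_n\alpha_n\sum_{j<m_n}(F(p_j)-\min F)\le\Big(1+4K^2\sum_n\theta_n\Big)R^2.\tag{14}$$

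Put $s=R/N$. If no step size with $\alpha L\le\delta s^{1-\nu}$ has been rejected, then $\alpha_n\ge\min\{\sigma,\theta\delta s^{1-\nu}/L\}$, and (14) gives the assertion.

Otherwise, take such a rejected block and its first index $j$ with $\|w_j\|>\delta\|d_j\|$. Then $e_j\le0$, so $\|x_j-k_*\|\le KR$. From $\|w_j\|\le\delta s^{1-\nu}\|d_j\|^\nu$ we get $\|d_j\|<s$, and hence $\|p_j-k_*\|\le(K+1)R$. The subgradient $(d_j-w_j)/\alpha$ of $F$ at $p_j$ has norm at most $(1+1/\delta)Ls^\nu$. Thus

$$F(p_j)-\min F\le(1+1/\delta)(K+1)LRs^\nu.\qquad\square$$

In Theorem 2, the block moves steadily in the second coordinate. This motion contributes an amount proportional to $m$ to $\sum\|d_j\|^2$, while its squared displacement is proportional to $m^2$. The next algorithm uses the larger quantity. For a block, define

$$r=\max_{0\le l\le m}\|x_l-x_0\|,\qquad E=\max_{0\le l\le m}e_l\ge0,\qquad\tau=\max\{r,\sqrt{2E}/\delta\}.\tag{15}$$

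**Algorithm 2.** Pooled linesearch with displacement.

*Initialization:* take $\sigma>0$, $\delta\in(0,1)$, $k^0\in H$, and $n=0$.

*Step 1.* Put $\lambda_n=2^n\sigma$.

*Step 2.* For $m=1,2,4,\dots$, run the block of length $m$ and step size $\lambda_n/m$ from $k^n$. Accept the first block for which

$$\sum_{j<l}\|w_j\|^2\le\delta^2\Big(\sum_{j<l}\|d_j\|^2+\frac{r^2}{2}\Big)\qquad(1\le l\le m).\tag{16}$$

*Step 3.* In this block, choose $x_l$ with $\|x_l-k^n\|=r$. Put $r_n=r$ and $k^{n+1}=(k^n+x_l)/2$, increase $n$, and repeat.

*Output:* give each completed block of iteration $n$, accepted or rejected, the *score* $\tau/\lambda_n$. After a total of $N$ steps (3), let $\hat\eta_N$ be the least score so far, and return the average $\hat p_N=\bar p$ of a block with this score.

Test (16) is equivalent to $\tau=r$. Each step costs one resolvent and two evaluations of $b$, and the algorithm stores a bounded number of vectors.

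**Lemma 4.** *Every block started at $k$, with $\lambda=m\alpha$, satisfies*

$$\|\bar p-k\|\le\frac{4\tau}{1-\delta},\qquad\Gamma(\bar p,z)\le\frac\tau\lambda\Big(\|k-z\|+\frac\tau4\Big)\quad(z\in\operatorname{dom}M).\tag{17}$$

*For problem (1), $\Gamma(\bar p,z)$ can be replaced by $F(\bar p)-F(z)$.*

*Proof.* Let $Q=(m^{-1}\sum_j\|d_j\|^2)^{1/2}$. We have $d_j=(x_j-x_{j+1})+w_j$, $\|x_j-x_{j+1}\|\le2r$, and $\sum\|w_j\|^2\le\delta^2\sum\|d_j\|^2+E$. Minkowski's inequality gives $Q\le2r+\delta Q+\sqrt E$. Hence

$$\|\bar p-k\|\le r+Q\le\tau+\frac{3\tau}{1-\delta}\le\frac{4\tau}{1-\delta}.$$

For the second estimate, insert $\|k-z\|^2-\|x_m-z\|^2\le2r\|k-z\|$ and $e_m\le\tau^2/2$ into Lemma 1. □

The next lemma replaces every continuity assumption. In infinite dimension, $B$ need not be bounded on bounded sets, so we show that long blocks stay near a compact set.

**Lemma 5.** *Fix $k\in H$ and $\lambda>0$. The blocks of length $m$ and step size $\alpha=\lambda/m$ started at $k$ satisfy $E=O(1/m)$ as $m\to\infty$.*

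*Proof.* Let $y_0=k$ and $y_{j+1}=J_{\alpha M}y_j$. Put $k'=P_Dk$, and consider the compact set

$$\mathcal K=\{k\}\cup\{T(t)k':0\le t\le\lambda\}.$$

For $\zeta\in Mz$ and $1\le j\le m$, nonexpansiveness and (8) give

$$\|y_j-T((j-1)\alpha)k'\|\le\|y_1-z\|+2\lambda m^{-1/2}\|\zeta\|+\|z-k'\|.$$

As $m\to\infty$, the right side tends to $2\|z-k'\|$, which can be made arbitrarily small. Thus $\max_{j\le m}\operatorname{dist}(y_j,\mathcal K)\to0$.

By (F1) and compactness, there are $\rho,G>0$ such that $\|\beta\|\le G$ whenever $\beta\in Bx$ and $\operatorname{dist}(x,\mathcal K)\le3\rho$. Take $m$ so large that $\operatorname{dist}(y_j,\mathcal K)\le\rho$ for all $j\le m$ and $2G\lambda/\sqrt m\le\rho$. With $h_j=x_j-y_j$, we prove by induction that

$$\|h_j\|^2\le4j\alpha^2G^2.\tag{18}$$

This holds for $j=0$. Suppose that it holds for some $j<m$. Then $\|h_j\|\le\rho$, so $\|b(x_j)\|\le G$. There is $\beta\in By_{j+1}$ with $y_{j+1}=J_{\alpha A}(y_j-\alpha\beta)$, and $\|\beta\|\le G$. Therefore

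$$\|p_j-y_{j+1}\|\le\rho+2\alpha G\le2\rho.$$

It follows that $\|b(p_j)\|\le G$ and $\|w_j\|\le2\alpha G$.

By (11) and the monotonicity of $M$ at $p_j$ and $y_{j+1}$, we have $\langle h_j-h_{j+1},h_{j+1}-w_j\rangle\ge0$. Hence

$$\|h_{j+1}\|^2\le\|h_j\|^2-\|h_j-h_{j+1}\|^2-2\langle h_j-h_{j+1},w_j\rangle\le\|h_j\|^2+\|w_j\|^2.$$

This proves (18) for $j+1$. The induction also gives $\|w_j\|\le2\alpha G$ for all $j<m$, so $E\le4G^2\lambda^2/m$. □

**Theorem 6.** *Let $A,B$ be maximal monotone, with $\operatorname{dom}B=H$ and $S\ne\emptyset$, and let $b$ be any selection of $B$. Each completed iteration of Algorithm 2 satisfies*

$$\|k^{n+1}-z\|^2\le\|k^n-z\|^2-\frac{1-\delta^2}{4}\,r_n^2\qquad(z\in S).\tag{19}$$

*If the linesearch of iteration $n$ does not terminate, then $k^n\in S$. If every linesearch terminates, then $(k^n)$ converges weakly to a point of $S$.*

*Proof.* For $z\in S$, the parallelogram law and (9) give

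$$\|k^{n+1}-z\|^2=\tfrac12\|k^n-z\|^2+\tfrac12\|x_l-z\|^2-\tfrac14r_n^2\le\|k^n-z\|^2+\tfrac12E-\tfrac14r_n^2.$$

Since $E\le\delta^2r_n^2/2$, this proves (19).

Suppose that every block of iteration $n$ is rejected. Then $\tau=\sqrt{2E}/\delta\to0$ as $m\to\infty$, by Lemma 5. By (17), $\bar p\to k^n$, and $\langle\zeta,k^n-z\rangle\le0$ whenever $\zeta\in Mz$. So $k^n\in S$ by (F1).

Suppose that every linesearch terminates. By (19), $(k^n)$ is bounded and $r_n\to0$. Let $\bar p^n$ be the average of the block accepted at iteration $n$. For this block $\tau=r_n$, so (17) gives $\bar p^n-k^n\to0$ and

$$\langle\zeta,\bar p^n-z\rangle\le\frac{r_n}{\sigma}\Big(\|k^n-z\|+\frac{r_n}4\Big)\longrightarrow0\qquad(\zeta\in Mz).$$

By (F1), every weak sequential cluster point of $(k^n)$ lies in $S$. Now apply (F2). □

We turn to complexity. From now on, let

$$k_*=P_Sk^0,\qquad R=\|k^0-k_*\|>0,\qquad c_\delta=\frac{2}{\sqrt{1-\delta^2}}.$$

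By (19), $\|k^n-k_*\|\le R$ and $r_n\le c_\delta R$.

**Lemma 7.** *Suppose that (6) holds on the closed ball with center $k_*$ and radius $3R$. Let $\|k-k_*\|\le R$ and $0<\rho\le R$. If*

$$m\ge\left(\frac{L\lambda}{\delta\rho^{1-\nu}}\right)^{2/(1+\nu)},$$

*then the block of length $m$ and step size $\alpha=\lambda/m$ started at $k$ satisfies $E\le\delta^2\rho^2$.*

*Proof.* Put $s=\rho/\sqrt m\le R$. The hypothesis on $m$ says that $\alpha L\le\delta s^{1-\nu}$. We show by induction that $e_j\le j\delta^2s^2$, which is clear for $j=0$.

If it holds for some $j<m$, then $\|x_j-k_*\|\le\sqrt2R$ by (9). Choose $\beta\in Bk_*$ with $k_*=J_{\alpha A}(k_*-\alpha\beta)$. Then

$$\|p_j-k_*\|\le\sqrt2R+\alpha L(\sqrt2R)^\nu\le2\sqrt2R<3R.$$

So (6) applies to $x_j$ and $p_j$, and

$$\|w_j\|\le\delta s^{1-\nu}\|d_j\|^\nu\le\delta\max\{s,\|d_j\|\}.$$

Hence $e_{j+1}\le e_j+\delta^2s^2$. □

**Theorem 8.** *Suppose that (6) holds, for some $\nu\in[0,1]$ and $L>0$, on the closed ball with center $k_*$ and radius $3R$. Let $N$ count all steps of Algorithm 2, including those in rejected blocks.*

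*(a) Let $0<\varepsilon\le R^2/\sigma$ and $\ell=1+\log_2(R^2/(\sigma\varepsilon))$. If*

$$N\ge\ell+4\min\Big\{\ell,\frac2\nu\Big\}\left(\frac{LR^{1+\nu}}{\delta\varepsilon}\right)^{2/(1+\nu)},\tag{20}$$

*where $2/0=\infty$, then $\|\hat p_N-k_*\|\le(1+8c_\delta/(1-\delta))R$ and*

$$\Gamma(\hat p_N,z)\le\frac{8\varepsilon}{1-\delta^2}\Big(1+\frac{\|z-k_*\|}{R}\Big)\qquad(z\in\operatorname{dom}M).\tag{21}$$

*(b) If $\nu>0$, then $\hat\eta_N=o(N^{-(1+\nu)/2})$, and for all large $N$*

$$\Gamma(\hat p_N,z)\le\hat\eta_N\left(\|z-k_*\|+c_\delta R\right)\qquad(z\in\operatorname{dom}M).\tag{22}$$

*For problem (1), both parts hold with $F(\hat p_N)-F(z)$ in place of $\Gamma(\hat p_N,z)$.*

*Proof.* We first count the steps needed to produce a small score. Take $0<\kappa\le R$ and $0<\eta\le\kappa/\sigma$. Let $n_*$ be the largest integer with $\lambda_{n_*}\le\kappa/\eta$. For $0\le n\le n_*$, put

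$$\mu_n=\left(\frac{L\lambda_n^\nu}{\delta\eta^{1-\nu}}\right)^{2/(1+\nu)}\le2^{-\nu(n_*-n)}\left(\frac{L\kappa^\nu}{\delta\eta}\right)^{2/(1+\nu)}.$$

Call the first length $m\in\{1,2,4,\dots\}$ with $m\ge\mu_n$ *critical* for iteration $n$. The blocks up to and including this length contain at most $1+4\mu_n$ steps. Since $1-2^{-\nu}\ge\nu/2$, the total over $n\le n_*$ is at most

$$N(\kappa,\eta):=n_*+1+4\min\Big\{n_*+1,\frac2\nu\Big\}\left(\frac{L\kappa^\nu}{\delta\eta}\right)^{2/(1+\nu)}.$$

Within $N(\kappa,\eta)$ steps, one of the following occurs.

(i) A block of critical length is rejected at an iteration $n\le n_*$. Lemma 7 with $\rho=\lambda_n\eta$ gives $\tau=\sqrt{2E}/\delta\le\sqrt2\lambda_n\eta$. The score of this block is at most $\sqrt2\eta$.

(ii) Iterations $0,\dots,n_*$ all end at or before their critical lengths. The last accepted block has score $r_{n_*}/\lambda_{n_*}\le2\eta r_{n_*}/\kappa$.

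Next we relate scores to gaps. Suppose that

$$\sigma\hat\eta_N\le2c_\delta R,\tag{23}$$

and let the block defining $\hat p_N$ belong to iteration $n$. If $n=0$, then its value of $\tau$ is $\sigma\hat\eta_N\le2c_\delta R$. If $n\ge1$, comparison with the block accepted at iteration $n-1$ gives

$$\tau=\lambda_n\hat\eta_N\le\lambda_n\frac{r_{n-1}}{\lambda_{n-1}}\le2c_\delta R.$$

We also have $\|k^n-z\|\le\|z-k_*\|+R$ and $c_\delta\ge2$. Thus Lemma 4 gives (22) and the bound on $\|\hat p_N-k_*\|$ stated in (a).

To prove (a), take $\kappa=R$ and $\eta=\varepsilon/R$. Then $n_*+1\le\ell$, so (20) implies $N\ge N(\kappa,\eta)$. In both (i) and (ii), $\hat\eta_N\le2c_\delta\varepsilon/R$. Hence (23) holds, and (22) gives (21).

To prove (b), note that $B$ is single-valued on the ball when $\nu>0$. If $k^n\in S$, the first block therefore has $r=E=0$ and is accepted. By Theorem 6, every linesearch terminates and $r_n\to0$. Fix $\kappa\in(0,R]$ and take

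$$\eta=\frac{L\kappa^\nu}{\delta}\left(\frac{16}{\nu N}\right)^{(1+\nu)/2}.$$

As $N\to\infty$, we have $n_*\to\infty$ and $n_*=O(\log N)$. So for large $N$, $r_{n_*}\le\kappa$ and $N(\kappa,\eta)\le n_*+1+N/2\le N$. In both (i) and (ii), $\hat\eta_N\le2\eta$. Consequently,

$$\limsup_{N\to\infty}N^{(1+\nu)/2}\hat\eta_N\le\frac{2L\kappa^\nu}{\delta}\left(\frac{16}{\nu}\right)^{(1+\nu)/2}.$$

Letting $\kappa\downarrow0$ proves the rate. In particular, (23), and hence (22), holds for large $N$. The statements for (1) follow from the last assertion of Lemma 4. □

**Remark 9.** One run satisfies (20)–(21) for all admissible $\nu$, $L$, and $\varepsilon$ simultaneously. For $\nu>0$, the leading term has the same dependence on $L$, $R$, and $\varepsilon$ as the bounds in [7, 9, 10], with the unknown distance $R$ in place of a diameter. For $\nu=1$, this order is optimal for monotone problems [20]. When $\nu>0$, the parameter $\sigma$ affects the bound only through an additive logarithm, so it can be chosen very small.

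**Remark 10.** For $\nu=0$, bound (20) contains the factor $\ell$; for nonsmooth minimization, the double logarithmic factor of [12] is smaller. For minimization with $\nu>0$, accelerated universal methods [8] have a better exponent, and we claim no optimality for (1). The example in Theorem 2 depends on $N$, as is usual for worst-case bounds.

## 3. Application to Image Recovery

We record two theoretical consequences; no numerical experiments are reported. Let $y\in\mathbb R^d$ be an observed image and $W$ a blurring matrix. For impulsive noise, the quadratic data term of the LASSO model in [1] is often replaced by a smaller power:

$$\min_k\ \frac1{1+\nu}\|Wk-y\|_{1+\nu}^{1+\nu}+\gamma\|k\|_1,\qquad0\le\nu\le1,\quad\gamma>0.\tag{24}$$

Let $f$ be the first term. Take $b(k)=W^{\mathsf T}\psi(Wk-y)$, where $\psi(t)=\operatorname{sign}(t)|t|^\nu$ acts on each coordinate. The bound $|\psi(t)-\psi(t')|\le2^{1-\nu}|t-t'|^\nu$ and Hölder's inequality give (6) with

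$$L=2^{1-\nu}d^{(1-\nu)/2}\|W\|^{1+\nu}.$$

When $\nu=0$, this constant bounds the difference of any two subgradients of $f$. By Theorem 6, Algorithm 2 reaches or converges to a minimizer for every $\nu\in[0,1]$, including the nondifferentiable $\ell_1$ data term. For $\nu>0$, Theorem 8 gives $F(\hat p_N)-\min F=o(N^{-(1+\nu)/2})$.

Total variation regularization leads to an inclusion that is not of gradient type. Let $V$ be the discrete gradient, replace $\gamma\|k\|_1$ by $\gamma\|Vk\|_1$, and restrict $k$ to a compact box $X$. With $Y=\{v:\|v\|_\infty\le\gamma\}$, saddle points exist and are the solutions of (2) for

$$A=N_{X\times Y},\qquad B(k,v)=(\partial f(k)+V^{\mathsf T}v,\,-Vk),$$

where $N_{X\times Y}$ is the normal cone operator. The resolvent of $A$ is a projection onto a box. On a ball of radius $3R$, condition (6) holds with constant $L+\|V\|(6R)^{1-\nu}$. Thus Theorems 6 and 8 apply, and the algorithm needs neither $\|W\|$ nor $\|V\|$.

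## 4. Conclusion

Adding Tseng's linesearch inequalities over a block does not raise the worst-case exponent $\nu$ of the accepted iterates for Hölder gradients, whatever the block length. Pooling becomes effective when the test also counts the displacement of the block, and a midpoint update then preserves Fejér monotonicity. The resulting algorithm handles every solvable inclusion (2) without a continuity assumption. For operators that are $\nu$-Hölder on bounded sets with $\nu>0$, it attains the exponent $(1+\nu)/2$ without knowing any constant of the problem.
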